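\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\CAT}{\textup{CAT}}
\DeclareMathOperator*{\Argmin}{argmin}
\DeclareMathOperator{\AC}{\mathcal{A}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\allowdisplaybreaks

\title[Exact conditions for modified proximal point algorithms]
{Exact parameter conditions for modified proximal point algorithms in geodesic spaces with curvature bounded above}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give necessary and sufficient conditions on the parameters for the $\Delta$-convergence, and for the strong convergence, of the Mann-type and Halpern-type proximal point algorithms for convex functions in complete $\CAT(1)$ spaces. No bound on the diameter of the space is imposed, and the classical resolvent is allowed.
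\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This paper determines all parameter sequences for which the Mann-type and Halpern-type proximal point algorithms, and their combination, always find a minimizer of a convex function in a complete $\CAT(1)$ space. It also determines for which of them the convergence is always strong.

The proximal point algorithm goes back to Martinet~\cite{Mar} and Rockafellar~\cite{Roc}. For a proper lower semicontinuous convex function $f$ it reads $x_{n+1}=J_{\lambda_n f}x_n$, where
\begin{align}\label{eq:J}
 J_{\lambda f}x=\Argmin_{y}\Bigl\{\lambda f(y)+\frac12 d(y,x)^2\Bigr\}.
\end{align}
If $f$ has a minimizer and $\sum_n\lambda_n=\infty$, the iterates converge weakly in Hilbert spaces, by Br\'ezis and Lions~\cite{BL}, and they $\Delta$-converge in Hadamard spaces, by Ba\v{c}\'ak~\cite{Bac}. Strong convergence may fail~\cite{Gul,BMR}. A relaxed, or Mann-type, variant is due to Eckstein and Bertsekas~\cite{EB}, and a strongly convergent Halpern-type variant to Kamimura and Takahashi~\cite{KT} and Xu~\cite{Xu}. Kimura and Kohsaka~\cite{KK0} carried both variants over to Hadamard spaces.

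In positive curvature, Ohta and P\'alfia~\cite{OP} used~\eqref{eq:J} in $\CAT(1)$ spaces of diameter less than $\pi/2$. A $\CAT(1)$ space $X$ is called admissible if each of its distances is less than $\pi/2$. In complete spaces of this kind, Kimura and Kohsaka~\cite{KK1} introduced the resolvent
\begin{align}\label{eq:R-KK}
 R_{\lambda f}x=\Argmin_{y\in X}\bigl\{\lambda f(y)+\tan d(y,x)\sin d(y,x)\bigr\}.
\end{align}
The corresponding proximal point algorithm was studied in~\cite{KK2,EN}. Our starting point is the following pair of convergence theorems for its two variants.

\begin{theorem}[{\cite[Theorem~4.1(ii)]{KK}}]\label{thm:KK-Mann}
Let $f$ be a proper lower semicontinuous convex function that has a minimizer on an admissible complete $\CAT(1)$ space. With the resolvent~\eqref{eq:R-KK}, put
\begin{align}\label{eq:Mann}
 x_{n+1}=\beta_nx_n\oplus(1-\beta_n)R_{\lambda_nf}x_n .
\end{align}
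If $\beta_n\ge0$, $\lambda_n>0$, $\sup_n\beta_n<1$, and $\sum_n(1-\beta_n)\lambda_n=\infty$, then $\{x_n\}$ and $\{R_{\lambda_nf}x_n\}$ $\Delta$-converge to the same minimizer of $f$.
\end{theorem}

\begin{theorem}[{\cite[Theorems~5.1(ii) and~5.2]{KK}}]\label{thm:KK-Halpern}
For the same space, function, and resolvent, fix a point $v$ and put
\begin{align}\label{eq:Halpern}
 x_{n+1}=\alpha_nv\oplus(1-\alpha_n)R_{\lambda_nf}x_n ,
\end{align}
where $\alpha_n\in[0,1]$, $\lambda_n>0$, $\lim_n\alpha_n=0$, and $\sum_n\alpha_n^2=\infty$. Assume either that $\lim_n\lambda_n=\infty$, or that $\inf_n\lambda_n>0$ and every $\alpha_n$ is positive. Then $\{x_n\}$ and $\{R_{\lambda_nf}x_n\}$ converge to the minimizer of $f$ nearest to $v$.
\end{theorem}

These hypotheses have since been revisited. Hidaka and Kimura~\cite{HK} considered adaptively chosen coefficients in~\eqref{eq:Mann} for a fixed resolvent. Sudo~\cite{Sud} took up the difference between the coefficient conditions for Halpern-type algorithms in positive and in nonpositive curvature, and we claim no novelty for the mere replacement of $\sum_n\alpha_n^2=\infty$ by $\sum_n\alpha_n=\infty$. Other perturbation terms in~\eqref{eq:R-KK} appear in~\cite{EN,KaK}. Chaipunya and Kohsaka~\cite{CK} recently treated both variants for monotone vector fields in Hadamard spaces, with step sizes bounded away from zero in the Halpern-type case.

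In linear spaces, Suzuki~\cite{Suz} showed that $\lim_n\alpha_n=0$ and $\sum_n\alpha_n=\infty$ are the exact conditions for Halpern's iteration of a single averaged mapping. Sufficient conditions for~\eqref{eq:Halpern} in Hilbert spaces, with special attention to subdifferentials, were given by Khatibzadeh and Ranjbar~\cite{KR}. For gradient flows with a vanishing Tikhonov term, Cominetti, Peypouquet, and Sorin~\cite{CPS} described how the asymptotic behavior depends on the integrability of that term. Their dichotomy is the continuous-time model for the one obtained below.

We treat~\eqref{eq:Mann} and~\eqref{eq:Halpern} together by means of the scheme
\begin{align}\label{eq:alg}
 z_n=R_{\lambda_nf}x_n,\quad
 y_n=\beta_nx_n\oplus(1-\beta_n)z_n,\quad
 x_{n+1}=\alpha_nv\oplus(1-\alpha_n)y_n,
\end{align}
whose Hilbert space form was considered by Yao and Noor~\cite{YN}. Throughout the paper, $\{\alpha_n\}$ and $\{\beta_n\}$ are sequences in $[0,1]$ and $\{\lambda_n\}$ is a sequence of positive numbers. The resolvent may be~\eqref{eq:J}, \eqref{eq:R-KK}, or any other member of the family defined in Section~\ref{sec:res}. The space $X$ is an arbitrary complete $\CAT(1)$ space, and we assume only that
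\begin{align}\tag{H}\label{H}
 \max\{d(u,v),d(u,x_1)\}<\frac{\pi}{2}\quad\text{for some minimizer $u$ of $f$}.
\end{align}
In an admissible space this just says that $f$ has a minimizer. Put
\[
 \mu_n=(1-\beta_n)\min\{\lambda_n,1\},
\]
and let $m(n)$ be the largest $m\le n$ with $\sum_{k=m}^n\mu_k\ge1$. If $\sum_n\mu_n=\infty$, then $m(n)$ exists for all large $n$. The decisive condition is
\begin{align}\tag{W}\label{W}
 \sum_{n=1}^\infty\mu_n=\infty
 \quad\text{and}\quad
 \lim_{n\to\infty}\sum_{k=m(n)}^{n}\alpha_k=0 .
\end{align}
Thus the total weight given to $v$ during one unit of effective proximal time has to tend to zero. Our main results, Theorems~\ref{thm:Delta}, \ref{thm:strong}, \ref{thm:necessary}, and~\ref{thm:not-strong}, divide all parameter sequences into three classes.
\begin{enumerate}
 \item[(a)] If~\eqref{W} holds and $\sum_n\alpha_n=\infty$, then $\{x_n\}$ converges to the minimizer nearest to $v$.
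 \item[(b)] If~\eqref{W} holds and $\sum_n\alpha_n<\infty$, then $\{x_n\}$ $\Delta$-converges to a minimizer. For every such choice of parameters there is an example, in an admissible space, in which $\{x_n\}$ has no convergent subsequence.
 \item[(c)] If~\eqref{W} fails, then every complete $\CAT(1)$ space containing a nondegenerate geodesic carries an example in which $\{x_n\}$ does not $\Delta$-converge to a minimizer.
\end{enumerate}
This contains Theorems~\ref{thm:KK-Mann} and~\ref{thm:KK-Halpern}, and the constant $\pi/2$ in~\eqref{H} is optimal. It also supplies the results for the classical resolvent that the concluding remarks of~\cite{KK} leave open. We have not found this classification in the literature even for Hilbert spaces. The paper~\cite{KK} also contains criteria for the existence of a minimizer; we pursue that question only in Hadamard spaces.

The points $x_n$ may never enter the domain of $f$, and in positive curvature the distance to a convex set need not be a convex function. We therefore work neither with the values $f(x_n)$ nor with asymptotic regularity. Instead we show that each relaxed proximal step makes definite progress either towards a minimizer or towards a prescribed sublevel set. This yields an error bound that is uniform in $X$ and $f$, which we use both for the convergence theorems and for the example in~(b).

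Section~\ref{sec:pre} collects the background. Section~\ref{sec:res} studies a single proximal step. Sections~\ref{sec:Delta} and~\ref{sec:strong} contain the convergence theorems, and Section~\ref{sec:nec} their converses. Section~\ref{sec:kappa} passes to $\CAT(\kappa)$ spaces.

\section{Preliminaries}\label{sec:pre}

We write $t^+=\max\{t,0\}$, and $B[x,r]$ denotes a closed ball. We use the following lemma of Xu.

\begin{lemma}[{\cite[Lemma~2.5]{Xu}}]\label{lem:Xu}
Suppose that $s_n\ge0$, $\gamma_n\in[0,1]$, $\sum_n\gamma_n=\infty$, $\limsup_nt_n\le0$, and $s_{n+1}\le(1-\gamma_n)s_n+\gamma_nt_n$ for all $n$. Then $\lim_ns_n=0$.
\end{lemma}

If $\sum_n\mu_n=\infty$, then the definition of $m(n)$ and the bound $\mu_k\le1$ give
\begin{align}\label{eq:m}
 \lim_{n\to\infty}m(n)=\infty\quad\text{and}\quad 1\le\sum_{k=m(n)}^n\mu_k<2 .
\end{align}
With the convention $1/0=\infty$, set
\[
 \rho_n=\min_{1\le m\le n}\Biggl\{\sum_{k=m}^n\alpha_k+\Biggl(\sum_{k=m}^n\mu_k\Biggr)^{-1}\Biggr\}.
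\]

\begin{lemma}\label{lem:W}
The following statements are true.
\begin{enumerate}
 \item[(i)] Condition~\eqref{W} implies $\lim_n\alpha_n=0$ and $\lim_n\rho_n=0$.
 \item[(ii)] Condition~\eqref{W} holds if $\sum_n\mu_n=\infty$ and $\alpha_n\le\varepsilon_n\mu_n+\gamma_n$ for some nonnegative sequences with $\lim_n\varepsilon_n=0$ and $\sum_n\gamma_n<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume~\eqref{W}. Clearly $\alpha_n\to0$. Fix $J\in\N$ and, for large $n$, put $n_1=n$ and $n_{j+1}=m(n_j)-1$ for $j<J$. By~\eqref{eq:m}, each $n_j$ tends to infinity with $n$. The integer interval $[m(n_J),n]$ is the disjoint union of the $J$ intervals $[m(n_j),n_j]$. Over it, the sum of the $\mu_k$ is at least $J$, and the sum of the $\alpha_k$ tends to $0$. Hence $\limsup_n\rho_n\le1/J$, which proves~(i). Part~(ii) is immediate from~\eqref{eq:m}.
\end{proof}

A metric space is a $\CAT(1)$ space if any two points at distance less than $\pi$ are joined by a geodesic, and distances between points of a geodesic triangle of perimeter less than $2\pi$ do not exceed those between their comparison points in the unit sphere $\mathbb S^2\subset\R^3$; see~\cite{BH}. Every $\CAT(0)$ space is a $\CAT(1)$ space. Let $X$ be a $\CAT(1)$ space. If $d(x,y)<\pi$, the segment $[x,y]$ is unique, and $tx\oplus(1-t)y$ denotes its point at distance $t\,d(x,y)$ from $y$. Convexity of sets and of functions always refers to these segments. The set of proper lower semicontinuous convex functions from $X$ into $\left]-\infty,\infty\right]$ is denoted by $\mathit{\Gamma}_0(X)$.

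Let $d(x,w)<\pi/2$, $d(y,w)<\pi/2$, $l=d(x,y)$, and $t\in[0,1]$. The triangle with vertices $x,y,w$ has perimeter less than $2\pi$, so~\cite[Corollary~2.2]{KS1} gives
\begin{align}\label{eq:sin}
 \cos d\bigl(tx\oplus(1-t)y,w\bigr)\sin l
 \ge\sin(tl)\cos d(x,w)+\sin\bigl((1-t)l\bigr)\cos d(y,w).
\end{align}
Since the sine is concave on $[0,\pi]$, it follows that
\begin{align}\label{eq:concave}
 \cos d\bigl(tx\oplus(1-t)y,w\bigr)\ge t\cos d(x,w)+(1-t)\cos d(y,w).
\end{align}
In particular, closed balls of radius less than $\pi/2$ and open balls of radius $\pi/2$ are convex. For the midpoint $q$ of $[x,y]$, inequality~\eqref{eq:sin} becomes
\begin{align}\label{eq:mid}
 2\cos d(q,w)\cos\frac l2\ge\cos d(x,w)+\cos d(y,w).
\end{align}

The next fact is well known; compare~\cite{EF}. We include its short proof.

\begin{lemma}\label{lem:nested}
Let $X$ be a complete $\CAT(1)$ space, $x\in X$, and $\{C_n\}$ a decreasing sequence of nonempty closed convex sets with $s=\lim_nd(x,C_n)<\pi/2$. Then $C=\bigcap_nC_n$ is nonempty, $d(x,C)=s$, and exactly one point of $C$ is nearest to $x$.
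\end{lemma}

\begin{proof}
Choose $p_n\in C_n$ with $d(x,p_n)<\pi/2$ and $d(x,p_n)\to s$. For $k\ge n$ the midpoint of $[p_n,p_k]$ lies in $C_n$, so~\eqref{eq:mid} gives
\[
 2\cos d(x,C_n)\cos\frac{d(p_n,p_k)}2\ge\cos d(x,p_n)+\cos d(x,p_k).
\]
Thus $\{p_n\}$ is a Cauchy sequence. Its limit lies in $C$, at distance $s$ from $x$, and $d(x,C)\ge s$ is obvious. Uniqueness follows from~\eqref{eq:mid}.
\end{proof}

In particular, if $C$ is closed and convex and $d(x,C)<\pi/2$, then the nearest point $P_Cx$ is well defined.

The asymptotic center $\AC(\{x_n\})$ of a sequence is the set of minimizers of $y\mapsto\limsup_nd(y,x_n)$. The sequence $\Delta$-converges to $p$ if every subsequence has asymptotic center $\{p\}$. We write $\omega_\Delta(\{x_n\})$ for the set of $\Delta$-limits of subsequences. Convergence implies $\Delta$-convergence, and the two notions agree for sequences in a compact set.

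\begin{lemma}[{\cite[Proposition~3.1]{KSY}}]\label{lem:Opial}
Let $\{x_n\}$ be a sequence in a complete $\CAT(1)$ space with $\inf_y\limsup_nd(y,x_n)<\pi/2$. If $\lim_nd(q,x_n)$ exists for every $q\in\omega_\Delta(\{x_n\})$, then $\{x_n\}$ is $\Delta$-convergent.
\end{lemma}

\section{Resolvents and relaxed proximal steps in $\CAT(1)$ spaces}\label{sec:res}

From now on we fix a positive, continuous, nondecreasing function $\chi$ on $\left[0,\pi/2\right[$ and put
\[
 \varphi(t)=\int_0^t\chi(s)\sin s\,ds .
\]
The choices $\chi(t)=1+1/\cos^2t$, $t/\sin t$, $1/\cos t$, and $1$ give $\varphi(t)=\tan t\sin t$, $t^2/2$, $-\log\cos t$, and $1-\cos t$, respectively. We have $\varphi(t)=\psi(\cos t)$, where $\psi$ is a convex, strictly decreasing $C^1$ function on $\left]0,1\right]$ with $\psi'(\cos t)=-\chi(t)$.

In Sections~\ref{sec:res}--\ref{sec:strong}, $X$ is a complete $\CAT(1)$ space and $f\in\mathit{\Gamma}_0(X)$ has a minimizer. For $\theta>0$ we use the closed convex sets
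\[
 F=\Argmin_Xf\quad\text{and}\quad F_\theta=\{y\in X:f(y)\le\min f+\theta\}.
\]

\begin{lemma}\label{lem:exist}
Let $d(x,F)<\pi/2$ and $\lambda>0$. Then $h=\lambda f+\varphi(d(\cdot,x))$ has a unique minimizer $z$ on $\{y\in X:d(y,x)<\pi/2\}$, and $d(x,z)\le d(x,F)$.
\end{lemma}

\begin{proof}
Put $B=B[x,d(x,F)]$. Outside $B$ we have $h>h(P_Fx)$. On $B$ the function $h$ is proper and lower semicontinuous, and it is convex by~\eqref{eq:concave} and the properties of $\psi$. Lemma~\ref{lem:nested}, applied to its sublevel sets in $B$, provides a minimizer. If there were two, then~\eqref{eq:mid} would give a strictly smaller value at their midpoint.
\end{proof}

We denote this point by $R_{\lambda f}x$. For $\varphi(t)=\tan t\sin t$ and admissible $X$ it is the point~\eqref{eq:R-KK}. For $\varphi(t)=t^2/2$ it is the point~\eqref{eq:J}, because the first step of the proof then applies on all of $X$.

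The following inequality and its proof are adapted from~\cite[Lemma~3.1]{KK2} and~\cite[Lemma~3.1]{EN}.

\begin{lemma}\label{lem:res}
Let $d(x,F)<\pi/2$, $z=R_{\lambda f}x$, and $\delta=d(x,z)$. If $d(x,p)<\pi/2$ and $f(p)\le f(z)$, then $d(z,p)\le d(x,p)$ and
\begin{align}\label{eq:res}
 \cos\delta\,\cos d(z,p)\ge\cos d(x,p)+\frac{2\lambda}{\pi\chi(\delta)}\bigl(f(z)-f(p)\bigr).
\end{align}
\end{lemma}

\begin{proof}
The case $p=z$ is trivial, so let $l=d(z,p)\in\left]0,\pi\right[$. By~\eqref{eq:sin}, the point $p_t=tp\oplus(1-t)z$ satisfies
\[
 \cos d(x,p_t)\ge b(t):=\frac{\sin(tl)\cos d(x,p)+\sin((1-t)l)\cos\delta}{\sin l}>0 .
\]
The inequality $h(z)\le h(p_t)$ and the convexity of $f$ give
\[
 \lambda t\bigl(f(z)-f(p)\bigr)\le\psi(b(t))-\psi(b(0)).
\]
Dividing by $t$ and letting $t\downarrow0$, we get
\[
 0\le\lambda\bigl(f(z)-f(p)\bigr)\le\chi(\delta)\frac{l}{\sin l}\bigl(\cos\delta\cos l-\cos d(x,p)\bigr).
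\]
Hence $\cos\delta\cos l\ge\cos d(x,p)>0$, and so $l\le d(x,p)<\pi/2$. Now $l/\sin l\le\pi/2$, and~\eqref{eq:res} follows.
\end{proof}

Applied to the indicator function of a closed convex set $C$, the lemma shows that
\begin{align}\label{eq:proj}
 d(P_Cx,p)\le d(x,p)\quad\text{whenever $p\in C$ and $d(x,p)<\pi/2$}.
\end{align}

The next lemma takes the place of the convexity of $d(\cdot,C)$.

\begin{lemma}\label{lem:contract}
Let $C$ be closed and convex, $z\in C$, $d(x,z)\le r<\pi/2$, and $y=\beta x\oplus(1-\beta)z$ with $\beta\in[0,1]$. Then
\[
 \sin d(y,C)\le\bigl(1-(1-\beta)\cos r\bigr)\sin d(x,C).
\]
\end{lemma}

\begin{proof}
If $x\in C$, then $y\in C$. Otherwise put $p=P_Cx$, $s=d(x,p)$, and $\delta=d(x,z)$, so that $0<s\le\delta\le r$. Let $\bar x,\bar z,\bar p\in\mathbb S^2$ be the vertices of a comparison triangle for $x,z,p$. The comparison point of $y$ is
\[
 \bar y=a\bar x+b\bar z,\quad\text{where}\quad
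 a=\frac{\sin(\beta\delta)}{\sin\delta},\quad b=\frac{\sin((1-\beta)\delta)}{\sin\delta}.
\]
The vector $\xi=a(\cos s)\bar p+b\bar z\in\R^3$ satisfies $\norm{\bar y-\xi}=a\sin s<1$. Therefore $\xi\neq0$, and the angle between $\bar y$ and $\xi$ is acute, with sine at most $a\sin s$. The point $\xi/\norm{\xi}$ lies on $[\bar p,\bar z]$, so it is the comparison point of some $q\in[p,z]\subset C$. The $\CAT(1)$ inequality yields $\sin d(y,C)\le\sin d(y,q)\le a\sin s$. Finally,
\[
 \sin\delta-\sin(\beta\delta)\ge(1-\beta)\delta\cos\delta\ge(1-\beta)\sin\delta\cos r,
\]
and hence $a\le1-(1-\beta)\cos r$.
\end{proof}

For $r\in\left]0,\pi/2\right[$ we put
\[
 c(r)=\min\Bigl\{\cos r,\frac{2}{\pi\chi(r)}\Bigr\}.
\]

\begin{lemma}\label{lem:step}
Let $u\in F$, $0<r<\pi/2$, $x\in B[u,r]$, $z=R_{\lambda f}x$, and $y=\beta x\oplus(1-\beta)z$ with $\beta\in[0,1]$. Put $\mu=(1-\beta)\min\{\lambda,1\}$.
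\begin{enumerate}
 \item[(i)] If $d(x,p)<\pi/2$ and $f(p)\le f(z)$, then $d(y,p)\le d(x,p)$. In particular, $y\in B[u,r]$.
 \item[(ii)] For $\theta>0$, define $e=\sin d(\cdot,F_\theta)$ and $V=e+1-\cos d(\cdot,u)$ on $B[u,r]$. Then
 \[
  e(y)\le e(x)\quad\text{and}\quad V(y)\le V(x)-c(r)\mu\min\{e(x),\theta\}.
 \]
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:exist} gives $d(x,z)\le r$. For $p$ as in~(i), Lemma~\ref{lem:res} and~\eqref{eq:concave} imply $d(y,p)<\pi/2$ and
\begin{align}\label{eq:gain}
 \cos d(y,p)\ge\cos d(x,p)+c(r)\mu\bigl(f(z)-f(p)\bigr).
\end{align}
This proves~(i).

To prove~(ii), suppose first that $z\in F_\theta$. Then Lemma~\ref{lem:contract} gives $e(y)\le e(x)-c(r)\mu e(x)$, while $\cos d(y,u)\ge\cos d(x,u)$ by~(i). Suppose next that $z\notin F_\theta$. Then~(i) applies to $p=P_{F_\theta}x$ and gives $e(y)\le e(x)$. Moreover,~\eqref{eq:gain} with $p=u$ gives $\cos d(y,u)\ge\cos d(x,u)+c(r)\mu\theta$. In both cases the two asserted inequalities hold.
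\end{proof}

\section{$\Delta$-convergence of the algorithm}\label{sec:Delta}

We measure the error at a point $x$ by the Pasch--Hausdorff envelope
\[
 E(x)=\inf_{p\in X}\bigl\{d(x,p)+f(p)-\min f\bigr\}.
\]
It is finite even outside the domain of $f$, and it equals $f(x)-\min f$ when $f$ is $1$-Lipschitz. The following bound holds for arbitrary parameters.

\begin{theorem}\label{thm:bound}
Let $u\in F$, $0<r<\pi/2$, and $v,x_1\in B[u,r]$. Then the sequences in~\eqref{eq:alg} are well defined and lie in $B[u,r]$, and
\[
 E(x_{n+1})\le\frac{27}{c(r)}\,\rho_n\quad\text{for all }n\in\N .
\]
\end{theorem}

\begin{proof}
The first assertion follows by induction from Lemmas~\ref{lem:exist}, \ref{lem:res}, and~\ref{lem:step} and the convexity of $B[u,r]$. Since $d(v,y_k)\le2r<\pi$, we have
\begin{align}\label{eq:anchor}
 d(x_{k+1},y_k)\le\pi\alpha_k .
\end{align}
Fix $m\le n$ and write $c=c(r)$, $A=\sum_{k=m}^n\alpha_k$, and $M=\sum_{k=m}^n\mu_k$. As $c\le1$, it suffices to show that
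\begin{align}\label{eq:bound}
 E(x_{n+1})\le5A+\frac{27}{cM}.
\end{align}
Because $E(x_{n+1})\le r$, we may assume that $A<1$ and $M>0$.

Put $\theta=9/(cM)$ and let $e$ and $V$ be as in Lemma~\ref{lem:step}. The function $e$ is $1$-Lipschitz, and $V$ is $2$-Lipschitz with values in $[0,2]$. That lemma and~\eqref{eq:anchor} therefore give
\begin{align}
 e(x_{k+1})&\le e(x_k)+\pi\alpha_k,\label{eq:e}\\
 V(x_{k+1})&\le V(x_k)-c\mu_k\min\{e(x_k),\theta\}+2\pi\alpha_k .\label{eq:V}
\end{align}
Summing~\eqref{eq:V}, we find
\[
 c\sum_{k=m}^n\mu_k\min\{e(x_k),\theta\}\le2+2\pi<9=cM\theta .
\]
Hence $e(x_k)<\theta$ for some $k\in[m,n]$, and~\eqref{eq:e} yields $e(x_{n+1})\le\theta+\pi A$. Consequently,
\[
 E(x_{n+1})\le d(x_{n+1},F_\theta)+\theta\le\frac\pi2(\theta+\pi A)+\theta\le5A+3\theta,
\]
which is~\eqref{eq:bound}.
\end{proof}

Under~\eqref{H} and~\eqref{W}, Theorem~\ref{thm:bound} and Lemma~\ref{lem:W} give $E(x_n)\to0$. So there are points $p_n\in X$ such that
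\begin{align}\label{eq:shadow}
 \lim_{n\to\infty}d(x_n,p_n)=0\quad\text{and}\quad\lim_{n\to\infty}f(p_n)=\min f .
\end{align}
We now prove the first convergence theorem. By Lemma~\ref{lem:W}, when $\sum_n\alpha_n<\infty$, condition~\eqref{W} reduces to $\sum_n\mu_n=\infty$.

\begin{theorem}\label{thm:Delta}
Let $X$ be a complete $\CAT(1)$ space, and let $f\in\mathit{\Gamma}_0(X)$ and $v,x_1\in X$ satisfy~\eqref{H}. Suppose that
\[
 \sum_{n=1}^\infty\alpha_n<\infty\quad\text{and}\quad\sum_{n=1}^\infty(1-\beta_n)\min\{\lambda_n,1\}=\infty .
\]
Then the sequence $\{x_n\}$ in~\eqref{eq:alg} $\Delta$-converges to a minimizer of $f$. If $\sup_n\beta_n<1$ or $\sup_n\lambda_n<\infty$, then $\{z_n\}$ $\Delta$-converges to the same point.
\end{theorem}

\begin{proof}
Choose $u$ and $r$ as in Theorem~\ref{thm:bound}, and $\{p_n\}$ as in~\eqref{eq:shadow}. Let a subsequence $\{x_{n_i}\}$ $\Delta$-converge to $q$. Then
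\begin{align}\label{eq:radius}
 \limsup_{i\to\infty}d(q,p_{n_i})=\limsup_{i\to\infty}d(q,x_{n_i})\le\limsup_{i\to\infty}d(u,x_{n_i})\le r .
\end{align}
Fix $\theta>0$. For large $i$ we have $p_{n_i}\in F_\theta$ and $d(q,p_{n_i})<\pi/2$. Thus $q'=P_{F_\theta}q$ exists, and $d(q',p_{n_i})\le d(q,p_{n_i})$ by~\eqref{eq:proj}. It follows that $q'\in\AC(\{x_{n_i}\})=\{q\}$, so $q\in F_\theta$. As $\theta$ was arbitrary, $q\in F$.

By~\eqref{eq:radius}, there is $N$ with $d(q,x_N)+\pi\sum_{n\ge N}\alpha_n<\pi/2$. Using Lemma~\ref{lem:step}(i) and~\eqref{eq:anchor}, we see by induction that
\[
 d(q,x_n)<\frac\pi2\quad\text{and}\quad d(q,x_{n+1})\le d(q,x_n)+\pi\alpha_n
\]
for all $n\ge N$. Hence $\lim_nd(q,x_n)$ exists. By Lemma~\ref{lem:Opial}, $\{x_n\}$ is $\Delta$-convergent, and we have shown that its limit lies in $F$.

For the last assertion it is enough to prove that $\delta_n=d(x_n,z_n)$ tends to $0$. If $\sup_n\lambda_n<\infty$, the definition of $z_n$ gives, for large $n$,
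\[
 \varphi(\delta_n)\le\lambda_n\bigl(f(p_n)-\min f\bigr)+\varphi\bigl(d(x_n,p_n)\bigr)\to0 .
\]
Suppose instead that $\sup_n\beta_n<1$. Since $d(u,x_{n+1})\le d(u,x_n)+\pi\alpha_n$, the sequence $\{d(u,x_n)\}$ converges, and by~\eqref{eq:anchor} $\{d(u,y_n)\}$ has the same limit. From~\eqref{eq:concave} and~\eqref{eq:res} we obtain
\[
 0\le(1-\beta_n)\Bigl(\frac1{\cos\delta_n}-1\Bigr)\cos r\le\cos d(u,y_n)-\cos d(u,x_n)\to0 .
\]
In both cases $\delta_n\to0$.
\end{proof}

If $\sup_n\beta_n<1$, then the series $\sum_n(1-\beta_n)\lambda_n$ and $\sum_n\mu_n$ diverge together. Thus Theorem~\ref{thm:KK-Mann} follows by taking $\alpha_n=0$ and $v=x_1$.

\section{Strong convergence of the algorithm}\label{sec:strong}

The next proof uses~\eqref{eq:sin} and Lemma~\ref{lem:Xu} in the manner of Kimura and Sat\^o~\cite{KS2} and of~\cite{KK}. Without admissibility, the iterates may start farther than $\pi/2$ from the expected limit. We deal with this by moving the reference point along a geodesic in $F$.

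\begin{theorem}\label{thm:strong}
Let $X$ be a complete $\CAT(1)$ space, and let $f\in\mathit{\Gamma}_0(X)$ and $v,x_1\in X$ satisfy~\eqref{H}. If~\eqref{W} holds and $\sum_n\alpha_n=\infty$, then the sequences $\{x_n\}$ and $\{z_n\}$ in~\eqref{eq:alg} converge to the unique minimizer of $f$ nearest to $v$.
\end{theorem}

\begin{proof}
Choose $u$ and $r$ as in Theorem~\ref{thm:bound}. Put $r_0=d(v,F)\le r$ and $D_n=d(v,y_n)\le2r$. By~\eqref{eq:anchor}, \eqref{eq:shadow}, and $\alpha_n\to0$, we have $\liminf_nD_n\ge d(v,F_\theta)$ for every $\theta>0$. Lemma~\ref{lem:nested} gives $\lim_jd(v,F_{1/j})=r_0$. Hence
\[
 \varepsilon_n:=(\cos D_n-\cos r_0)^+\to0 .
\]
Let $\sigma_n=\sin(\alpha_nD_n)/\sin D_n$, with $\sigma_n=\alpha_n$ if $D_n=0$. Then
\[
 \alpha_n\le\sigma_n\le\frac{2r}{\sin2r}\,\alpha_n .
\]
So the numbers $\gamma_n=\sigma_n\cos r_0$ satisfy $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$.

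We first prove the following claim: if $q\in F$, $d(q,v)<\pi/2$, and $d(q,x_N)<\pi/2$ for some $N$, then
\begin{align}\label{eq:claim}
 \liminf_{n\to\infty}\cos d(q,x_n)\ge L:=\frac{\cos d(q,v)}{\cos r_0}.
\end{align}
By Lemma~\ref{lem:step}(i) and the convexity of the open ball of radius $\pi/2$ about $q$, we have $d(q,y_n)\le d(q,x_n)<\pi/2$ for all $n\ge N$. Put $b_n=\cos d(q,y_n)\in\left]0,1\right]$. We apply~\eqref{eq:sin}, expand $\sin(D_n-\alpha_nD_n)$, and use $\cos(\alpha_nD_n)\ge1-5\alpha_n^2$. This gives
\begin{align*}
 \cos d(q,x_{n+1})
 &\ge\sigma_n\cos d(q,v)+\bigl(\cos(\alpha_nD_n)-\sigma_n\cos D_n\bigr)b_n\\
 &\ge b_n+\gamma_n(L-b_n)-\sigma_n(\varepsilon_n+5\alpha_n),
\end{align*}
where the first line is an equality if $D_n=0$. Set
\[
 s_n=\bigl(L-\cos d(q,x_n)\bigr)^+\quad\text{and}\quad t_n=\frac{\varepsilon_n+5\alpha_n}{\cos r_0}.
\]
Since $L-b_n\le s_n$ and $t_n\ge0$, we obtain $s_{n+1}\le(1-\gamma_n)s_n+\gamma_nt_n$ for all $n$ so large that $n\ge N$ and $\gamma_n\le1$. Lemma~\ref{lem:Xu} gives $s_n\to0$, which is~\eqref{eq:claim}.

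Now let $p=P_Fv$. Both $u$ and $p$ belong to the convex set $F\cap B[v,r]$. Choose points $u=q_0,q_1,\dots,q_J=p$ on $[u,p]$ with $d(q_j,q_{j+1})<\pi/2-r$. The claim applies to $q_0$. If it applies to $q_j$, then the corresponding $L$ is at least $\cos r$, so $\limsup_nd(q_j,x_n)\le r$. Then $d(q_{j+1},x_n)<\pi/2$ for large $n$, and the claim applies to $q_{j+1}$. It therefore applies to $p$, for which $L=1$. Thus $x_n\to p$. Finally, $d(z_n,p)\le d(x_n,p)$ for large $n$ by Lemma~\ref{lem:res}, so $z_n\to p$.
\end{proof}

Lemma~\ref{lem:W}(ii) gives the following special case, which contains Theorem~\ref{thm:KK-Halpern} and allows the step sizes to tend to zero.

\begin{corollary}\label{cor:Halpern}
Assume~\eqref{H}. If $\alpha_n\to0$, $\alpha_n/\lambda_n\to0$, and $\sum_n\alpha_n=\infty$, then the sequence~\eqref{eq:Halpern} and $\{R_{\lambda_nf}x_n\}$ converge to the minimizer of $f$ nearest to $v$.
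\end{corollary}

\section{Necessity of the conditions}\label{sec:nec}

We first show that~\eqref{W} is necessary in each individual space.

\begin{theorem}\label{thm:necessary}
Let $X$ be a complete $\CAT(1)$ space containing a nondegenerate geodesic segment. Suppose that, for all $f\in\mathit{\Gamma}_0(X)$ and $v,x_1\in X$ satisfying~\eqref{H}, the sequence $\{x_n\}$ in~\eqref{eq:alg} $\Delta$-converges to a minimizer of $f$. Then~\eqref{W} holds.
\end{theorem}

\begin{proof}
Identify a segment of $X$ with $I=[0,l]$, where $0<l\le1$. Given $\eta\in\left]0,l/2\right]$, let $f(t)=\chi(0)\eta t/3$ on $I$ and $f=\infty$ elsewhere, and take $v=x_1=l$. All iterates lie in the compact set $I$, so $x_n\to0$ by assumption.

Lemma~\ref{lem:res} with $p=0$ gives $z_n\le x_n$. Also $\varphi(x_n-z_n)\le\lambda_n(f(x_n)-f(z_n))$, and $\varphi(t)\ge\chi(0)t^2/3$ on $[0,1]$. Hence $x_n-z_n\le\min\{\eta\lambda_n,x_n\}$. Since $x_{n+1}=y_n+\alpha_n(l-y_n)$ and $y_n\le x_n$, we get
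\begin{align}\label{eq:line}
 x_{n+1}\ge x_n-(1-\beta_n)\min\{\eta\lambda_n,x_n\}+\alpha_n(l-x_n).
\end{align}

If $\sum_n\mu_n<\infty$, then by dominated convergence we can choose $\eta$ so small that $\sum_n(1-\beta_n)\min\{\eta\lambda_n,1\}\le l/2$. Then~\eqref{eq:line} gives $x_n\ge l/2$ for all $n$, a contradiction. Thus $\sum_n\mu_n=\infty$.

Now fix any $\eta\in\left]0,l/2\right]$. For large $k$ we have $x_k\le\eta$, and~\eqref{eq:line} gives $x_{k+1}\ge x_k-\eta\mu_k+l\alpha_k/2$. Summing and using~\eqref{eq:m}, we obtain, for large $n$,
\[
 \frac l2\sum_{k=m(n)}^n\alpha_k\le x_{n+1}+2\eta .
\]
Hence $\limsup_n\sum_{k=m(n)}^n\alpha_k\le4\eta/l$. Letting $\eta\downarrow0$ proves~\eqref{W}.
\end{proof}

Next we show that no choice of $\{\beta_n\}$ and $\{\lambda_n\}$ can make up for a summable $\{\alpha_n\}$. As in the example of Hundal~\cite{Hun} and its use in~\cite{BMR}, the iterates are steered along a weakly null curve of unit vectors in steps whose squares are summable. Translates of a Gaussian are merely a convenient such curve. What allows us to prescribe the parameters in advance is that the bound in Theorem~\ref{thm:bound} does not depend on $f$.

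\begin{theorem}\label{thm:not-strong}
Suppose that~\eqref{W} holds and $\sum_n\alpha_n<\infty$. Let $H=L^2(\R)$ and let $X$ be either $H$ or its closed ball $B[0,1/2]$, which is admissible. Then there are a $1$-Lipschitz convex function $f$ on $X$ and a point $v=x_1$ satisfying~\eqref{H} such that the sequence $\{x_n\}$ in~\eqref{eq:alg} has no convergent subsequence.
\end{theorem}

\begin{proof}
We first work in $H$. For $k\in\N$ put
\[
 t_k=\sum_{i<k}\frac1i,\quad
 a_k=\exp\sum_{i<k}\frac1{2i^2},\quad
 \zeta_k(s)=a_k\Bigl(\frac2\pi\Bigr)^{1/4}e^{-(s-t_k)^2}.
\]
Then $\ip{\zeta_j}{\zeta_k}=a_ja_ke^{-(t_j-t_k)^2/2}$, $\norm{\zeta_1}=1$, and $\norm{\zeta_k}=a_k<3$. Moreover, $\zeta_k\to0$ weakly because $t_k\to\infty$. We have
\begin{align}\label{eq:zeta}
 \ip{\zeta_j}{\zeta_k-\zeta_{k+1}}\le0\quad\text{for all }j\ge k .
\end{align}
Indeed, equality holds for $j=k$, while for $j>k$ we have $a_k<a_{k+1}$ and $t_j-t_k>t_j-t_{k+1}\ge0$. The function $g_k(x)=\ip{x}{\zeta_k-\zeta_{k+1}}^+$ is convex and $6$-Lipschitz.

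Let $K=27/c(1/2)$, $N_0=1$, and $\varepsilon_1=1/12$. Given $N_{k-1}$ and $\varepsilon_k$, choose first $N_k>N_{k-1}$ and then $\varepsilon_{k+1}\in\left]0,\varepsilon_k/2\right]$ so that
\begin{align}\label{eq:choice}
 \sum_{n\ge N_k}\alpha_n\le\frac1{30},\quad
 K\rho_{N_k-1}\le\frac{2^{-k}\varepsilon_k}{10},\quad
 \frac{72\,\varepsilon_{k+1}}{\chi(0)}\sum_{n<N_k}\lambda_n\le\frac{2^{-k}}{10}.
\end{align}
This is possible since $\rho_n\to0$. Define
\[
 f=\sum_{k=1}^\infty\varepsilon_kg_k\quad\text{and}\quad v=x_1=\frac12\zeta_1 .
\]
Then $f$ is convex and $1$-Lipschitz, and $\min f=f(0)=0$, so $E=f$. By Theorem~\ref{thm:bound} with $u=0$ and $r=1/2$, all of $x_n,y_n,z_n$ lie in $B[0,1/2]$. In particular, restricting $f$ to this ball does not change the sequences, so it suffices to treat $X=H$.

We follow $\ip{x_n}{\zeta_k}$ for $N_{k-1}\le n\le N_k$, starting from $\ip{x_1}{\zeta_1}=1/2$. This quantity can decrease in three ways.

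The first is the proximal step. By~\eqref{eq:zeta}, the functions $g_1,\dots,g_k$ do not increase in the direction $\zeta_k$, and $\sum_{j>k}\varepsilon_jg_j$ is $12\varepsilon_{k+1}$-Lipschitz. Thus $f(z_n+s\zeta_k)\le f(z_n)+36\varepsilon_{k+1}s$ for $s>0$. If $\delta=\norm{z_n-x_n}>0$, we compare $z_n$ with $z_n+s\zeta_k$ in the definition of the resolvent and let $s\downarrow0$ to get
\[
 0\le36\varepsilon_{k+1}\lambda_n+\frac{\varphi'(\delta)}{\delta}\ip{z_n-x_n}{\zeta_k}.
\]
Since $\delta\le1/2$, we have $\varphi'(\delta)/\delta\ge\chi(0)/2$. Hence, also when $\delta=0$,
\begin{align}\label{eq:loss1}
 \ip{y_n}{\zeta_k}\ge\ip{x_n}{\zeta_k}-\frac{72\,\varepsilon_{k+1}}{\chi(0)}\lambda_n .
\end{align}

The second is the step towards $v$. Since $\ip{v}{\zeta_1}=1/2\ge\ip{y_n}{\zeta_1}$ and $\norm{v-y_n}\le1$, we have
\begin{align}\label{eq:loss2}
 \ip{x_{n+1}}{\zeta_1}\ge\ip{y_n}{\zeta_1}\quad\text{and}\quad
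 \ip{x_{n+1}}{\zeta_k}\ge\ip{y_n}{\zeta_k}-3\alpha_n .
\end{align}

The third is the change from $\zeta_k$ to $\zeta_{k+1}$ at $n=N_k$. Theorem~\ref{thm:bound} gives $\varepsilon_kg_k(x_{N_k})\le f(x_{N_k})\le K\rho_{N_k-1}$. So, by~\eqref{eq:choice},
\begin{align}\label{eq:loss3}
 \ip{x_{N_k}}{\zeta_{k+1}}\ge\ip{x_{N_k}}{\zeta_k}-\frac{2^{-k}}{10}.
\end{align}

By~\eqref{eq:choice}, the total loss of each of the types~\eqref{eq:loss1}, \eqref{eq:loss2}, and~\eqref{eq:loss3} is at most $1/10$. Here the second inequality in~\eqref{eq:loss2} is needed only for $n\ge N_1$. Therefore
\[
 \ip{x_n}{\zeta_k}\ge\frac15\quad\text{whenever }N_{k-1}\le n\le N_k .
\]
As $\{\zeta_k\}$ is bounded and weakly null, no subsequence of $\{x_n\}$ converges.
\end{proof}

Combining the four main theorems, we obtain the classification.

\begin{corollary}\label{cor:class}
Consider~\eqref{eq:alg} for all complete $\CAT(1)$ spaces $X$ and all $f\in\mathit{\Gamma}_0(X)$ and $v,x_1\in X$ satisfying~\eqref{H}.
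\begin{enumerate}
 \item[(i)] The sequence $\{x_n\}$ always $\Delta$-converges to a minimizer if and only if~\eqref{W} holds.
 \item[(ii)] The sequence $\{x_n\}$ always converges to a minimizer if and only if~\eqref{W} holds and $\sum_n\alpha_n=\infty$. The limit is then the minimizer nearest to $v$.
\end{enumerate}
Both equivalences remain true if only admissible spaces are considered.
\end{corollary}

\begin{example}
For the Mann-type algorithm~\eqref{eq:Mann}, the exact condition is $\sum_n(1-\beta_n)\min\{\lambda_n,1\}=\infty$, and no parameters guarantee strong convergence. The choice $\beta_n=1-n^{-2}$, $\lambda_n=n^2$ shows that $\sum_n(1-\beta_n)\lambda_n=\infty$ alone is not enough.

For the Halpern-type algorithm~\eqref{eq:Halpern} with $\alpha_n=n^{-a}$ and $\lambda_n=n^{-b}$, where $a>0$ and $b\ge0$, condition~\eqref{W} means that $b<a$ and $b\le1$. Hence strong convergence is guaranteed exactly when $b<a\le1$.

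Condition~\eqref{W} does not require $\alpha_n/\lambda_n\to0$. In~\eqref{eq:Halpern}, let $\alpha_n=1/n$, and let $\lambda_n=1$ for $n$ in a set $S$ and $\lambda_n=2^{-n}$ otherwise. Then~\eqref{W} holds when $S$ is the set of squares, and it fails when $S$ is the set of powers of $2$.
\end{example}

\begin{example}
Theorem~\ref{thm:strong} becomes false if equality is allowed in~\eqref{H}. In $\mathbb S^2$, let $f$ be the indicator function of the arc $\{(\cos s,\sin s,0):\pi/4\le s\le\pi\}$, and take
\[
 v=\frac{1}{\sqrt2}(1,0,1),\quad x_1=(-1,0,0),\quad\alpha_n=\frac1{n+1},\quad\beta_n=0,\quad\lambda_n=1 .
\]
The minimizer $u=(0,1,0)$ is at distance $\pi/2$ from both $v$ and $x_1$. By induction, $z_n=x_1$ and $x_{n+1}=(-\cos t_n,0,\sin t_n)$ with $t_n=3\pi\alpha_n/4$. Thus $x_n\to x_1$, whereas the minimizer nearest to $v$ is $(1,1,0)/\sqrt2$.
\end{example}

\section{Consequences in $\CAT(\kappa)$ spaces}\label{sec:kappa}

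Let $X$ be a complete $\CAT(\kappa)$ space with $\kappa>0$. Then $(X,\sqrt\kappa\,d)$ is a complete $\CAT(1)$ space. All the results above therefore hold with the perturbation $\varphi(\sqrt\kappa\,d(\cdot,x))$ and with $\pi/(2\sqrt\kappa)$ in place of $\pi/2$. We state the outcome for the classical resolvent, including the case of Hadamard spaces. Put $D_\kappa=\pi/\sqrt\kappa$ and $D_0=\infty$.

\begin{corollary}\label{cor:kappa}
Let $\kappa\ge0$, let $X$ be a complete $\CAT(\kappa)$ space, and let $f$ be a proper lower semicontinuous convex function on $X$. Suppose that some minimizer of $f$ is at distance less than $D_\kappa/2$ from both $v$ and $x_1$, and that~\eqref{W} holds. Define $\{x_n\}$ by~\eqref{eq:alg} with $z_n=J_{\lambda_nf}x_n$. Then $\{x_n\}$ $\Delta$-converges to a minimizer of $f$. If $\sum_n\alpha_n=\infty$, then $\{x_n\}$ and $\{z_n\}$ converge to the minimizer nearest to $v$.
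\end{corollary}

\begin{proof}
Put $s=\sqrt\kappa$ if $\kappa>0$. If $\kappa=0$, choose $s>0$ so small that~\eqref{H} holds for the metric $sd$. In either case $(X,sd)$ is a complete $\CAT(1)$ space. In this space $J_{\lambda f}$ is the resolvent of $\lambda s^2f$ for $\varphi(t)=t^2/2$. Apply Theorems~\ref{thm:Delta} and~\ref{thm:strong} to $s^2f$.
\end{proof}

The examples in Theorems~\ref{thm:necessary} and~\ref{thm:not-strong} can be placed in a Hilbert space. Hence both equivalences of Corollary~\ref{cor:class} also hold for the classical resolvent in the class of Hadamard spaces, and in the class of Hilbert spaces.

In an Hadamard space $J_{\lambda f}$ is defined whether or not $f$ has a minimizer~\cite{BacB}. We obtain the following existence criterion, of the kind proved in~\cite{KK0}.

\begin{corollary}
Let $X$ be an Hadamard space, $f\in\mathit{\Gamma}_0(X)$, and $v,x_1\in X$. Assume~\eqref{W}, and use $z_n=J_{\lambda_nf}x_n$ in~\eqref{eq:alg}. Then $f$ has a minimizer if and only if $\{z_n\}$ is bounded.
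\end{corollary}

\begin{proof}
If $f$ has a minimizer, then $\{z_n\}$ is bounded by Theorem~\ref{thm:bound}, after rescaling. Conversely, let $B[v,r]$ contain $x_1$ and every $z_n$. By convexity it contains every $x_n$. Let $g=f$ on $B[v,r+1]$ and $g=\infty$ elsewhere. By Lemma~\ref{lem:nested}, after rescaling, $g$ has a minimizer, and clearly $z_n=J_{\lambda_ng}x_n$. Corollary~\ref{cor:kappa} shows that $\{x_n\}$ $\Delta$-converges to a minimizer $q$ of $g$. A closed convex subset of an Hadamard space contains the $\Delta$-limits of its sequences~\cite{BacB}, so $q\in B[v,r]$. Thus $q$ is a local minimizer of the convex function $f$, and hence a global one.
\end{proof}

\section*{Concluding remarks}

Condition~\eqref{W} does not involve $\varphi$. The reason is that different perturbations give the same points for comparable step sizes, which also answers the question in~\cite{KK} about the relation between~\eqref{eq:J} and~\eqref{eq:R-KK}. Let $z=R_{\lambda f}x$ and $\delta=d(x,z)$, and let $p$ be a point of the domain of $f$ with $d(x,p)<\pi/2$. Using~\eqref{eq:concave} instead of~\eqref{eq:sin} in the proof of Lemma~\ref{lem:res}, we get
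\[
 \lambda\bigl(f(z)-f(p)\bigr)\le\chi(\delta)\bigl(\cos\delta-\cos d(x,p)\bigr).
\]
For a second triple $\tilde\chi,\tilde\varphi,\tilde\psi$, the convexity of $\tilde\psi$ gives
\[
 \tilde\chi(\delta)\bigl(\cos\delta-\cos d(x,p)\bigr)\le\tilde\varphi\bigl(d(x,p)\bigr)-\tilde\varphi(\delta).
\]
Hence $z$ is also the value at $x$ of the resolvent defined by $\tilde\varphi$ with step size $\lambda\tilde\chi(\delta)/\chi(\delta)$.

Two questions remain. The bound in Theorem~\ref{thm:bound} is good enough to decide convergence, but we do not claim that its order is optimal when the $\alpha_n$ are positive. Also, Theorem~\ref{thm:Delta} does not describe the auxiliary sequence $\{z_n\}$ when both $\sup_n\beta_n=1$ and $\sup_n\lambda_n=\infty$.

\begin{thebibliography}{99}

\bibitem{Bac} M.~Ba\v{c}\'ak, \emph{The proximal point algorithm in metric spaces}, Israel J. Math. \textbf{194} (2013), 689--701.

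\bibitem{BacB} M.~Ba\v{c}\'ak, \emph{Convex analysis and optimization in Hadamard spaces}, De Gruyter, Berlin, 2014.

\bibitem{BMR} H.~H. Bauschke, E.~Matou\v{s}kov\'a, and S.~Reich, \emph{Projection and proximal point methods: convergence results and counterexamples}, Nonlinear Anal. \textbf{56} (2004), 715--738.

\bibitem{BL} H.~Br\'ezis and P.-L. Lions, \emph{Produits infinis de r\'esolvantes}, Israel J. Math. \textbf{29} (1978), 329--345.

\bibitem{BH} M.~R. Bridson and A.~Haefliger, \emph{Metric spaces of non-positive curvature}, Springer, Berlin, 1999.

\bibitem{CK} P.~Chaipunya and F.~Kohsaka, \emph{The proximal point method and its two variants for monotone vector fields in Hadamard spaces}, arXiv:2605.01354 (2026).

\bibitem{CPS} R.~Cominetti, J.~Peypouquet, and S.~Sorin, \emph{Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization}, J. Differential Equations \textbf{245} (2008), 3753--3763.

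\bibitem{EB} J.~Eckstein and D.~P. Bertsekas, \emph{On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators}, Math. Programming \textbf{55} (1992), 293--318.

\bibitem{EF} R.~Esp\'inola and A.~Fern\'andez-Le\'on, \emph{$\CAT(k)$-spaces, weak convergence and fixed points}, J. Math. Anal. Appl. \textbf{353} (2009), 410--427.

\bibitem{EN} R.~Esp\'inola and A.~Nicolae, \emph{Proximal minimization in $\CAT(\kappa)$ spaces}, J. Nonlinear Convex Anal. \textbf{17} (2016); arXiv:1607.03660.

\bibitem{Gul} O.~G\"uler, \emph{On the convergence of the proximal point algorithm for convex minimization}, SIAM J. Control Optim. \textbf{29} (1991), 403--419.

\bibitem{HK} Y.~Hidaka and Y.~Kimura, \emph{An improvement of the coefficient condition for a convergence theorem in a complete geodesic space}, RIMS K\^oky\^uroku, no.~2194.

\bibitem{Hun} H.~S. Hundal, \emph{An alternating projection that does not converge in norm}, Nonlinear Anal. \textbf{57} (2004), 35--61.

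\bibitem{KaK} T.~Kajimura and Y.~Kimura, \emph{A new definition of resolvents for convex functions on complete geodesic spaces}, RIMS K\^oky\^uroku, no.~2112.

\bibitem{KT} S.~Kamimura and W.~Takahashi, \emph{Approximating solutions of maximal monotone operators in Hilbert spaces}, J. Approx. Theory \textbf{106} (2000), 226--240.

\bibitem{KR} H.~Khatibzadeh and S.~Ranjbar, \emph{On the strong convergence of Halpern type proximal point algorithm}, J. Optim. Theory Appl. \textbf{158} (2013), 385--396.

\bibitem{KK1} Y.~Kimura and F.~Kohsaka, \emph{Spherical nonspreadingness of resolvents of convex functions in geodesic spaces}, J. Fixed Point Theory Appl. \textbf{18} (2016), 93--115.

\bibitem{KK0} Y.~Kimura and F.~Kohsaka, \emph{Two modified proximal point algorithms for convex functions in Hadamard spaces}, Linear Nonlinear Anal. \textbf{2} (2016), 69--86.

\bibitem{KK2} Y.~Kimura and F.~Kohsaka, \emph{The proximal point algorithm in geodesic spaces with curvature bounded above}, Linear Nonlinear Anal. \textbf{3} (2017), 133--148.

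\bibitem{KK} Y.~Kimura and F.~Kohsaka, \emph{Two modified proximal point algorithms in geodesic spaces with curvature bounded above}, arXiv:1704.01360 (2017).

\bibitem{KSY} Y.~Kimura, S.~Saejung, and P.~Yotkaew, \emph{The Mann algorithm in a complete geodesic space with curvature bounded above}, Fixed Point Theory Appl. \textbf{2013}, Article 336.

\bibitem{KS1} Y.~Kimura and K.~Sat\^o, \emph{Convergence of subsets of a complete geodesic space with curvature bounded above}, Nonlinear Anal. \textbf{75} (2012), 5079--5085.

\bibitem{KS2} Y.~Kimura and K.~Sat\^o, \emph{Halpern iteration for strongly quasinonexpansive mappings on a geodesic space with curvature bounded above by one}, Fixed Point Theory Appl. \textbf{2013}, Article 7.

\bibitem{Mar} B.~Martinet, \emph{R\'egularisation d'in\'equations variationnelles par approximations successives}, Rev. Fran\c{c}aise Informat. Recherche Op\'erationnelle \textbf{4} (1970), 154--158.

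\bibitem{OP} S.~Ohta and M.~P\'alfia, \emph{Discrete-time gradient flows and law of large numbers in Alexandrov spaces}, Calc. Var. Partial Differential Equations \textbf{54} (2015), 1591--1610.

\bibitem{Roc} R.~T. Rockafellar, \emph{Monotone operators and the proximal point algorithm}, SIAM J. Control Optim. \textbf{14} (1976), 877--898.

\bibitem{Sud} S.~Sudo, \emph{A Halpern type proximal point algorithm for a convex function on a geodesic space}, RIMS K\^oky\^uroku, no.~2274.

\bibitem{Suz} T.~Suzuki, \emph{A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings}, Proc. Amer. Math. Soc. \textbf{135} (2007), 99--106.

\bibitem{Xu} H.-K. Xu, \emph{Iterative algorithms for nonlinear operators}, J. London Math. Soc. (2) \textbf{66} (2002), 240--256.

\bibitem{YN} Y.~Yao and M.~A. Noor, \emph{On convergence criteria of generalized proximal point algorithms}, J. Comput. Appl. Math. \textbf{217} (2008), 46--55.

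\end{thebibliography}

\end{document}
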